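# Whole Robustness Against Leverage Points in Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian linear regression with super heavy-tailed errors is known to discard outliers whose responses diverge while their covariates stay fixed. We determine what happens when the covariates move too. For arbitrary paths of the outliers, we give an explicit criterion for whole robustness. It is sufficient for a class of priors containing that of Gagnon, Desgagné and Bédard (2020), and necessary when the prior is flat in the coefficients. It yields the exact number of outliers that the model tolerates. Consider the prior $1/\sigma$, $p$ coefficients, $k$ nonoutliers in general position, and $\ell$ outliers with $\|x_i\|=O(|y_i|^\alpha)$, where $0\le\alpha<1$. Barring nearly exact fits, whole robustness holds along all such paths if and only if $\ell\le\min\{k-p,\,1+(1-\alpha)(k-p)\}$. The limiting breakdown point is therefore $(1-\alpha)/(2-\alpha)$. We also find the sharp threshold for rejecting one leverage point, and show that scattered outliers are rejected in any number. The proofs rest on a two-sided estimate of the integrated likelihood that is uniform in the positions of the outliers.

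## 1 Introduction

Under the linear model $Y=x^T\beta+\sigma\varepsilon$ with normal errors, one aberrant observation can move the posterior arbitrarily far. An observation may be aberrant in its response, in its covariates, or in both. The Bayesian theory of outlier rejection for this model deals with the first case. This paper is about the other two.

The first Bayesian remedies were the normal mixture of Box and Tiao (1968) and the heavy-tailed scale mixtures of West (1984). With polynomial tails, remote outliers still affect the scale (Andrade and O'Hagan, 2011; Gagnon and Hayashi, 2023). Desgagné (2015) removed this effect in the location–scale model by using log-regularly varying distributions (LRVD). The posterior then converges to the one based on the nonoutliers, a property called *whole robustness*.

Gagnon, Desgagné and Bédard (2020, Theorem 2.1) proved whole robustness in regression with $p$ coefficients, $k$ nonoutliers and $\ell$ outliers, provided that $k\ge\ell+2p-1$. Their priors may be improper. For certain proper priors, the condition was relaxed to $k\ge\ell+p$ by Hamura, Irie and Sugasawa (2022) and Hamura (2023), and to $k\ge\ell$ by Gagnon (2025). Hamura, Irie and Sugasawa (2024) need no bound on $\ell$ for generic outliers in a different model, in which the outlier component is free of the parameters.

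In all these theorems the covariates are fixed, and the outlying responses are affine functions of one diverging parameter. Leverage points are thus left out of the asymptotics. The frequentist literature suggests that this matters: Cauchy-type M-estimators have the highest possible breakdown point for fixed designs (Mizera and Müller, 1999), but are combined with design weights when the covariates can be corrupted (He, Simpson and Wang, 2000). Pia and Vanhatalo (2026) showed that mixed Poisson regressions fail to reject a diverging covariate. They describe outlying covariates and outlying responses as interchangeable in linear regression, since both produce large residuals. We shall see that they are not interchangeable under LRVD errors.

Our objective is to find exactly when the model of Gagnon et al. (2020), without modification, rejects outliers $(x_i,y_i)$ that move in an arbitrary way. We proceed in three steps.

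The first step is to evaluate the likelihood integrated over $\beta$. Up to constant factors, it is a finite sum of explicit terms, one for each hyperplane through $p$ observations. The constants do not depend on the outliers, which is what allows their covariates to diverge or to become nearly collinear.

The second step is to derive a criterion for whole robustness (Theorem 2.1). Each ratio $|y_i|/\|x_i\|$ must diverge, and the terms attached to hyperplanes through outliers must be negligible.

The third step is to turn the criterion into a count (Theorem 2.2). In the worst case, an outlier with $\|x_i\|$ of order $|y_i|^{\alpha_i}$ does as much damage as $1/(1-\alpha_i)$ outliers with fixed covariates. The exception is the outlier with the largest $\alpha_i$, which counts as one. The case $\alpha_i=0$ contains the theorem of Gagnon et al. (2020), under a weaker condition on $k$.

Section 2 presents the model and the two theorems. Section 3 gives their consequences for the breakdown point, for a single leverage point and for scattered outliers. Section 4 concludes, and Section 5 contains the proofs.

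## 2 Conflict Resolution with Moving Covariates

Throughout, the error density $f$ satisfies the assumptions of Gagnon et al. (2020). It is continuous, strictly positive and symmetric, and $zf(z)$ is monotonic for large $z$. It is also a LRVD: for some $\theta\ge1$,
$$\frac{z^\nu f(z^\nu)}{zf(z)}\to\nu^{-\theta}\quad\text{as }z\to\infty,$$
uniformly for $\nu$ in compact subsets of $(0,\infty)$. We write $f_\sigma(r):=(1/\sigma)f(r/\sigma)$.

### 2.1 Linear Regression Model

**(i)** The observations follow $Y_i=x_i^T\beta+\sigma\varepsilon_i$, $i=1,\dots,n$, with independent errors of density $f$. Here $\beta\in\mathbb R^p$, $p\ge2$, $\sigma>0$, and each $x_i$ has first coordinate 1. The other covariates may be continuous or discrete. Let $r_i(\beta):=y_i-x_i^T\beta$.

**(ii)** The prior density may be improper, but is not almost everywhere zero. It satisfies $\pi(\beta,\sigma)\le w(\sigma)$, where $w$ is measurable and bounded on compact subsets of $(0,\infty)$. We call the prior *flat* if also $\pi(\beta,\sigma)\ge c\,w(\sigma)$ for some $c>0$. For $a\in\{0,1\}$, let $\mathcal P_a$ be the class of priors bounded by a multiple of
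$$w_a(\sigma):=\max(\sigma^{-1},\sigma^{-a}).$$
The class of Gagnon et al. (2020) is $\mathcal P_0$. The priors $\pi\propto1$ and $\pi\propto1/\sigma$ are flat, and belong to $\mathcal P_0$ and $\mathcal P_1$ respectively.

**(iii)** The indices are split into a set $K$ of $k$ nonoutliers and a set $O$ of $\ell\ge1$ outliers. The nonoutliers are fixed and their covariates span $\mathbb R^p$. Each outlier $(x_i,y_i)$ is an arbitrary function of a parameter $\omega$, subject only to $\|(x_i,y_i)\|\to\infty$ as $\omega\to\infty$. We call such a family a *path*.

The posterior based on all the data is
$$\pi(\beta,\sigma\mid\mathbf y_n)=[m(\mathbf y_n)]^{-1}\pi(\beta,\sigma)\prod_{i=1}^nf_\sigma(r_i(\beta)),$$
where $m(\mathbf y_n)$ is the normalising constant. Restricting the product to $K$ defines $\pi(\beta,\sigma\mid\mathbf y_k)$ and $m(\mathbf y_k)$.

The design of the nonoutliers enters our counts through
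$$q:=\min_{v\ne0}\#\{j\in K:x_j^Tv\ne0\}.$$
The same quantity governs breakdown points for fixed designs (Mizera and Müller, 1999). We have $1\le q\le k-p+1$. The upper bound is attained in *general position*, that is, when any $p$ nonoutlying covariate vectors are linearly independent.

The nonoutliers are *nondegenerate* if every subset of them that is fitted exactly by some $\beta$ has linearly independent covariate vectors. For any design, this holds for almost all values of their responses.

Fix an integer $M\ge0$, the order of the moments of interest, and let $t=t(\beta,\sigma):=1+\sigma+\|\beta\|$. We use the following condition, which does not involve the outliers.

**(T$_M$)** We have $q\ge M+1$, the density $\pi(\beta,\sigma\mid\mathbf y_k)$ is proper, and $\mathbb E[t^M(1+\sigma)^{\epsilon_0}\mid\mathbf y_k]<\infty$ for some $\epsilon_0>0$.

**Proposition 2.1** (Tails of the limiting posterior). *If the nonoutliers are nondegenerate, $\pi\in\mathcal P_a$, $q\ge M+1$ and $k\ge p+M+2-a$, then* (T$_M$) *holds.*

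*Proof.* See Section 5.2.

### 2.2 Elemental Fits

A *basis* is a set $B$ of $p$ indices such that the matrix $X_B$ with rows $x_i^T$, $i\in B$, is invertible. Its *elemental fit* $\beta_B$ is the solution of $r_i(\beta_B)=0$, $i\in B$. Such fits are a classical tool for locating outliers (Hawkins, Bradu and Kass, 1984).

For a given $\sigma$, define
$$s_i(\beta):=\sigma+|r_i(\beta)|,\qquad Q(\beta):=\sum_{i=1}^n\frac{x_ix_i^T}{s_i(\beta)^2},\qquad t_B:=t(\beta_B,\sigma),$$
and
$$E_B(\sigma):=[\det Q(\beta_B)]^{-1/2}\prod_{i=1}^nf_\sigma(r_i(\beta_B)).$$
As in a Laplace approximation, $E_B(\sigma)$ is a value of the likelihood multiplied by a volume.

**Proposition 2.2** (Elemental approximation). *If $q\ge M+1$, there is a constant $C$ such that, for all $\sigma>0$,*
$$C^{-1}\sum_Bt_B^ME_B(\sigma)\le\int_{\mathbb R^p}t^M\prod_{i=1}^nf_\sigma(r_i(\beta))\,d\beta\le C\sum_Bt_B^ME_B(\sigma),$$
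*the sums being over all bases. The constant depends only on $f$, $n$, $M$ and the nonoutliers. The result also holds when there are no outliers.*

*Proof.* See Section 5.2.

### 2.3 Resolution of Conflicts

Define
$$d:=\min_{i\in O}\frac{|y_i|}{\|x_i\|},\qquad \Lambda_M:=\frac1{\prod_{i\in O}f(y_i)}\sum_{B:\,B\cap O\ne\varnothing}\int_0^\infty t_B^ME_B(\sigma)\,w(\sigma)\,d\sigma .$$
The number $d$ is the smallest norm of a coefficient vector that fits some outlier exactly. The number $\Lambda_M$ is a finite sum of one-dimensional integrals of explicit functions of the data.

**Theorem 2.1.** *Assume* (T$_M$)*, and consider any path. If, as $\omega\to\infty$,*

**(i)** $d\to\infty$,

**(ii)** $\Lambda_M\to0$,

*then the posterior is proper for large $\omega$, and*

**(a)** $m(\mathbf y_n)/\prod_{i\in O}f(y_i)\to m(\mathbf y_k)$;

**(b)** $\pi(\beta,\sigma\mid\mathbf y_n)\to\pi(\beta,\sigma\mid\mathbf y_k)$ *uniformly on compact subsets of $\mathbb R^p\times(0,\infty)$;*

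**(c)** *the posterior converges in total variation, and hence in distribution, to the posterior given $\mathbf y_k$;*

**(d)** $\iint t^M|\pi(\beta,\sigma\mid\mathbf y_n)-\pi(\beta,\sigma\mid\mathbf y_k)|\,d\beta\,d\sigma\to0$, *so that all posterior moments of order at most $M$ converge.*

*Conversely, suppose that the posterior is proper for large $\omega$ and converges in distribution to the posterior given $\mathbf y_k$. Then* (i) *holds. If in addition the prior is flat and $\mathbb E[t^M\mid\mathbf y_n]\to\mathbb E[t^M\mid\mathbf y_k]$, then* (ii) *holds.*

*Proof.* See Section 5.3.

When Results (a) to (d) hold, we say that the model is *wholly robust of order $M$* along the path. For a flat prior, Conditions (i) and (ii) are thus necessary and sufficient. With $M=0$, they are equivalent to convergence in distribution alone.

Condition (i) is necessary for all our priors. A diverging residual is therefore not enough for rejection. In particular, an observation with a fixed response and a diverging covariate is never rejected, however large $k$ is.

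Condition (ii) has a direct interpretation. For a flat prior and under (i), the proof shows that the ratio in Result (a) exceeds $m(\mathbf y_k)$ by an amount of order $\Lambda_0$, up to a vanishing term. This excess is the mass that follows the outliers to infinity.

We now ask how many outliers can be tolerated. Given exponents $\alpha_i\in[0,1)$, $i\in O$, let
$$\kappa_i:=\frac1{1-\alpha_i},\qquad S:=\sum_{i\in O}\kappa_i-\max_{i\in O}\kappa_i,\qquad \delta_i:=\min_{B\not\ni i}|r_i(\beta_B)|.$$
Thus $\delta_i$ is the vertical distance from outlier $i$ to the nearest elemental fit of the other observations. A path is *admissible* if, for all $i\in O$,
$$|y_i|\to\infty,\qquad\|x_i\|=O(|y_i|^{\alpha_i}),\qquad\liminf_{\omega\to\infty}\delta_i>0. \tag{2.1}$$
No relation is imposed between the speeds of different outliers.

**Theorem 2.2.** *Make the assumptions of Proposition 2.1. If*

**(i)** $\ell\le q-1$,

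**(ii)** $S+M\le q-1$, *with strict inequality in the single case $(a,\ell,q)=(0,2,k-p+1)$,*

*then the model is wholly robust of order $M$ along every admissible path.*

*For $\pi\propto\sigma^{-a}$, these conditions are also necessary for that conclusion. For any flat prior,* (i) *and the nonstrict form of* (ii) *are necessary.*

*Proof.* See Section 5.4.

The form of $S$ reflects the worst configuration. Place all the outliers near one hyperplane with $\|\beta\|=b$ that misses only $q$ nonoutliers, and ignore logarithms. The missed nonoutliers cost a factor $b^{-q}$. Fitting outlier $i$ gains a factor $|y_i|$, which can be as large as $b^{\kappa_i}$. Finally, the outlier with the highest leverage confines $\beta$ to a slab of width $b^{1-\max_i\kappa_i}$. The product of these factors is $b^{S-(q-1)}$.

**Remark 2.1.** Theorem 2.2 contains Theorem 2.1 of Gagnon et al. (2020). In that paper the covariates are fixed and in general position, the responses are affine in $\omega$, and the proofs use that no hyperplane contains more than $p$ observations. For $i\notin B$, the residual $r_i(\beta_B)$ is then a nonzero affine function of $\omega$, so (2.1) holds with $\alpha_i=0$. Our conditions for $\mathcal P_0$ reduce to
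$$k\ge\max\{p+M+2,\ \ell+p,\ \ell+p+M-1\}.$$
This is implied by their condition $k\ge\ell+2p-1+2M$.

**Remark 2.2.** Some condition on the $\delta_i$ is unavoidable. If $\delta_i=0$, then $p+1$ observations are fitted exactly, and the posterior under $\pi\propto1/\sigma$ is improper. Indeed, the corresponding $E_B(\sigma)$ tends to infinity as $\sigma\to0$. Fernández and Steel (1999) describe the same phenomenon for Student errors.

The condition is mild. If the outlying responses contain independent noise with densities bounded by $D$, a union bound gives $\mathbb P(\min_i\delta_i<\eta)\le2D\ell\binom np\eta$, whatever $\omega$ and the covariates. Theorem 2.1 makes no assumption on the $\delta_i$.

**Remark 2.3.** A prior of the form $\tilde\pi(\beta,\sigma)\prod_{j=1}^pf_\sigma(\beta_j)$ amounts to the prior $\tilde\pi$ with $p$ additional nonoutliers $(e_j,0)$, where the $e_j$ are the unit vectors. The intercept of the nonoutliers is used only in the necessity part of Theorem 2.2, so the sufficiency part applies to these augmented data.

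The normal–inverse-gamma prior has this form with $\tilde\pi\in\mathcal P_1$. If $k>M$ and the augmented nonoutliers are nondegenerate and in general position, the conditions become $\ell\le k$ and $S+M\le k$. For $\alpha_i=0$ and $M=0$, this is the count obtained by Gagnon (2025).

## 3 Robust Regression with Leverage Points Using LPTN

The error distribution recommended by Gagnon et al. (2020) is the log-Pareto-tailed normal (LPTN). Its tails are proportional to $|z|^{-1}(\log|z|)^{-\lambda-1}$ for some $\lambda>0$. The results below hold for it and for every other $f$ satisfying our assumptions.

### 3.1 Breakdown Point

Take $\pi\propto1/\sigma$, $M=0$, and $k>p$ nondegenerate nonoutliers in general position. Suppose that all the $\alpha_i$ equal $\alpha$. By Theorem 2.2, whole robustness holds along every admissible path if and only if
$$\ell\le\min\{k-p,\ 1+(1-\alpha)(k-p)\}.$$
For $\alpha=0$ this reads $\ell\le(n-p)/2$. For $\alpha>0$ it reads
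$$\ell\le\frac{1+(1-\alpha)(n-p)}{2-\alpha}.$$
The largest tolerated proportion of outliers therefore tends to $(1-\alpha)/(2-\alpha)$ as $n\to\infty$. It does not depend on $f$, so tuning the LPTN cannot raise it.

Table 1 evaluates these formulas for the dimensions used in the simulations of Gagnon et al. (2020). Their theorem concerns the first column, where it allows 21 and 46 outliers.

| $\alpha$ | 0 | 1/4 | 1/2 | 3/4 | 9/10 |
|---|---|---|---|---|---|
| $n=50$, $p=4$ | 23 | 20 | 16 | 10 | 5 |
| $n=100$, $p=4$ | 48 | 41 | 32 | 20 | 9 |
| Limiting proportion | 1/2 | 3/7 | 1/3 | 1/5 | 1/11 |

*Table 1: Largest number of outliers rejected along every admissible path.*

### 3.2 A Single Leverage Point

With one outlier, the criterion has a closed form along every path.

**Proposition 3.1.** *Let $\pi\propto1/\sigma$, and let $k\ge p+M+1$ nonoutliers be nondegenerate and in general position. With a single outlier $(x,y)$, the model is wholly robust of order $M$ if and only if*
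$$\left(\frac{|y|}{\|x\|}\right)^{k-p-M}|y|f(y)\to\infty .$$

*Proof.* See Section 5.5.

For the LPTN, this means that $|y|\to\infty$ and that $|y|/\|x\|$ grows faster than $(\log|y|)^{(\lambda+1)/(k-p-M)}$. Condition (i) of Theorem 2.1 is thus insufficient even for one outlier, although only by a logarithmic factor.

### 3.3 Scattered Outliers

The paths that make Theorem 2.2 sharp have outliers that agree with one another. When they do not agree, their number is irrelevant.

**Proposition 3.2.** *Make the assumptions of Proposition 2.1, with $q\ge M+2$. For any $\ell$, the model is wholly robust of order $M$ along every admissible path such that $\liminf\delta_i/|y_i|>0$ for all $i\in O$.*

*Proof.* See Section 5.5.

For fixed covariates and responses affine in $\omega$, the last condition holds for almost all slopes. Hamura et al. (2024) used genericity of the slopes to remove the bound on $\ell$ in their contamination model. Proposition 3.2 obtains this conclusion for LRVD errors, with improper priors and leverage points.

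## 4 Conclusion

We have characterised whole robustness in linear regression with LRVD errors when both the covariates and the responses of the outliers move. The limiting breakdown point of $1/2$ falls to $(1-\alpha)/(2-\alpha)$ when the covariates may grow like the power $\alpha$ of the responses. A single outlier defeats whole robustness when they grow at the same rate.

Our results are for fixed $n$ and $p$. Apart from the condition $d\to\infty$, necessity is proved only for flat priors. Priors with light tails in $\beta$ may tolerate more leverage, and we have not determined their exact thresholds. Priors that are unbounded in $\beta$, such as the horseshoe, are not covered.

## 5 Proofs

We write $A\lesssim A'$ if $A\le CA'$ for a constant $C$ that does not depend on $\beta$, $\sigma$ or $\omega$, and $\asymp$ if this holds in both directions. In Sections 5.1 and 5.2, the constants do not depend on the positions of the outliers at all. The *rank* of a set of indices is the rank of its covariate vectors.

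### 5.1 Preliminary Results

Let $h(z):=(1+|z|)f(z)$, so that
$$f_\sigma(r)=\frac{h(r/\sigma)}{\sigma+|r|}.$$
Writing $cz=z^\nu$ with $\nu\to1$ shows that $h(cz)/h(z)\to1$ as $z\to\infty$, uniformly for $c$ in compact subsets of $(0,\infty)$. Thus $h$ is slowly varying. Since $f$ is integrable, the monotonic tail of $zf(z)$ decreases to 0.

By continuity and positivity, it follows that $h(z)\lesssim h(z')$ for $|z'|\le|z|$, and that $h(c(1+|z|))\asymp h(z)$ for fixed $c$. Hence $h$ is bounded, tends to 0, and
$$\sigma+|r'|\lesssim\sigma+|r|\quad\Longrightarrow\quad h(r/\sigma)\lesssim h(r'/\sigma)\ \text{ and }\ f_\sigma(r)\lesssim f_\sigma(r'). \tag{5.1}$$

Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) applies to slowly varying functions that are bounded away from 0 and $\infty$ on compact subsets of $[0,\infty)$. It states that $h(z')/h(z)\lesssim\max\{(z'/z)^\epsilon,(z/z')^\epsilon\}$ for $z,z'>0$ and any fixed $\epsilon>0$. With (5.1), it gives
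$$h(z/\sigma)\lesssim(1+\sigma)^\epsilon h(z),\qquad 1/h(z)\lesssim(1+|z|)^\epsilon. \tag{5.2}$$
For $b\ge1$ and fixed $\kappa>0$, log-regular variation and the substitution $z=b/\sigma$ give, respectively,
$$h(b^\kappa)\asymp h(b),\qquad H(b):=\int_0^1h(b/\sigma)\frac{d\sigma}\sigma\le2\int_b^\infty f(z)\,dz. \tag{5.3}$$
In particular, $H(b)\to0$ as $b\to\infty$.

The first lemma is a version, for arbitrary designs, of Lemma 4.2 in Hamura (2023).

**Lemma 5.1.** *A subset of $K$ of rank less than $p$ omits at least $q$ elements of $K$. There are $c_0>0$ and $b_0\ge1$ such that, whenever $\|\beta\|\ge b_0$, the set $T(\beta):=\{j\in K:|r_j(\beta)|<c_0\|\beta\|\}$ has rank less than $p$.*

*Proof.* The covariates of a set of rank less than $p$ are orthogonal to some $v\ne0$, which gives the first claim. For each of the finitely many bases $A\subset K$, there is $c_A>0$ with $\max_{j\in A}|r_j(\beta)|\ge c_A\|\beta\|-\max_{j\in K}|y_j|$. So $T(\beta)$ contains no basis if $c_0$ is small and $b_0$ is large. ∎

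Let $B$ be a basis and write $x_j=\sum_{i\in B}c_{ji}x_i$. For every $\beta$,
$$r_j(\beta_B)=r_j(\beta)-\sum_{i\in B}c_{ji}r_i(\beta). \tag{5.4}$$
Replacing $i$ by $j$ in $B$ multiplies $|\det X_B|$ by $|c_{ji}|$.

Given a set $I$ of rank $p$ and positive weights $(s_i)_{i\in I}$, call a basis $B\subset I$ *optimal* if it maximises $|\det X_B|/\prod_{i\in B}s_i$ among the bases in $I$. For such a basis, $|c_{ji}|s_i\le s_j$ for all $i\in B$ and $j\in I$. This is the classical maximal-volume argument; see Goreinov and Tyrtyshnikov (2001). If the weights satisfy $s_i\ge|r_i(\beta)|$ on $I$, then (5.4) yields
$$|r_j(\beta_B)|\le|r_j(\beta)|+p\,s_j,\qquad j\in I. \tag{5.5}$$

Let $Q_I$ denote the sum defining $Q$, restricted to $I$. By the Cauchy–Binet formula,
$$\det Q_I(\beta)=\sum_{B\subset I}\left(\frac{\det X_B}{\prod_{i\in B}s_i(\beta)}\right)^2. \tag{5.6}$$

**Lemma 5.2.** *Let $I$ have rank $p$. For every $(\beta,\sigma)$, there is a basis $B\subset I$ such that*
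$$s_i(\beta_B)\lesssim s_i(\beta)\ \text{ for all } i\in I,\qquad[\det Q_I(\beta_B)]^{1/2}\lesssim\sigma^{-p}|\det X_B|.$$
*The constants depend only on $n$ and $p$.*

*Proof.* Start from $\beta^{(0)}:=\beta$. For $\nu\ge1$, let $B_\nu$ be optimal for the weights $s_i(\beta^{(\nu-1)})$, and put $\beta^{(\nu)}:=\beta_{B_\nu}$. By (5.5),
$$s_i(\beta^{(\nu)})\le(p+1)\,s_i(\beta^{(\nu-1)}),\qquad i\in I.$$
There are at most $N:=\binom np$ bases, so $B_\nu=B_{\nu'}=:B$ for some $1\le\nu<\nu'\le N+1$. Then $s_i(\beta_B)\le(p+1)^Ns_i(\beta)$, which is the first claim.

We also have $s_i(\beta^{(\nu'-1)})\le(p+1)^Ns_i(\beta_B)$. Since $B$ is optimal at step $\nu'$, every basis $B'\subset I$ satisfies
$$\frac{|\det X_{B'}|}{\prod_{i\in B'}s_i(\beta_B)}\lesssim\frac{|\det X_{B'}|}{\prod_{i\in B'}s_i(\beta^{(\nu'-1)})}\le\frac{|\det X_B|}{\prod_{i\in B}s_i(\beta^{(\nu'-1)})}\le\frac{|\det X_B|}{\sigma^p}.$$
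The second claim follows from (5.6). ∎

### 5.2 Proofs of Propositions 2.1 and 2.2

Assume that $q\ge M+1$. For $j\in K$, we have $s_j(\beta)\lesssim t(\beta,\sigma)$. If $J\subset K$ and $|J|\le M$, then $K\setminus J$ has rank $p$ by Lemma 5.1. Consequently, for every $I\supset K\setminus J$,
$$v^TQ_I(\beta)\,v\gtrsim\|v\|^2/t(\beta,\sigma)^2,\qquad v\in\mathbb R^p. \tag{5.7}$$
For a basis $B$, let $\phi_B(\beta):=|\det X_B|\prod_{i\in B}f_\sigma(r_i(\beta))$. This is a probability density in $\beta$.

**Lemma 5.3.** *For every $(\beta,\sigma)$, there is a basis $B$ such that $s_i(\beta_B)\lesssim s_i(\beta)$ for all $i$, and*
$$t^M\prod_{i=1}^nf_\sigma(r_i(\beta))\lesssim t_B^ME_B(\sigma)\,\phi_B(\beta). \tag{5.8}$$

*Proof.* If $\|\beta\|<b_0$, let $J:=\varnothing$. Otherwise, use Lemma 5.1 to choose a set $J$ of $M$ indices in $K\setminus T(\beta)$. In both cases, $s_j(\beta)\gtrsim t$ for $j\in J$. Let $B$ be given by Lemma 5.2 for $I:=\{1,\dots,n\}\setminus J$.

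Since $K\setminus J$ has rank $p$,
$$\|\beta_B\|\lesssim1+\max_{j\in K\setminus J}s_j(\beta_B)\lesssim1+\max_{j\in K\setminus J}s_j(\beta)\lesssim t.$$
Thus $s_j(\beta_B)\lesssim t_B\lesssim t\lesssim s_j(\beta)$ for $j\in J$, and the first claim holds for all indices.

By (5.1), $f_\sigma(r_i(\beta))\lesssim f_\sigma(r_i(\beta_B))$ for all $i$. For $j\in J$, we have the stronger bound
$$t\,f_\sigma(r_j(\beta))\lesssim h(r_j(\beta)/\sigma)\lesssim h(r_j(\beta_B)/\sigma)=s_j(\beta_B)f_\sigma(r_j(\beta_B)).$$
When $\|\beta\|<b_0$, we use $t\lesssim t_B$ instead. In both cases, the left-hand side of (5.8) is at most a constant times
$$t_B^{M-|J|}\prod_{j\in J}s_j(\beta_B)\;\frac{\phi_B(\beta)}{|\det X_B|}\prod_{i\notin B}f_\sigma(r_i(\beta_B)). \tag{5.9}$$

Now add the indices of $J$ to $I$ one at a time. Adding $j$ to the current set $I'$ multiplies $\det Q_{I'}(\beta_B)$ by
$$1+\frac{x_j^TQ_{I'}(\beta_B)^{-1}x_j}{s_j(\beta_B)^2}\lesssim\frac{t_B^2}{s_j(\beta_B)^2},$$
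where we used (5.7). With Lemma 5.2, this gives
$$\prod_{j\in J}s_j(\beta_B)\lesssim t_B^{|J|}\,\sigma^{-p}\,|\det X_B|\,[\det Q(\beta_B)]^{-1/2}.$$
Substituting in (5.9) proves (5.8), because $\prod_{i\in B}f_\sigma(r_i(\beta_B))=f(0)^p\sigma^{-p}$. ∎

*Proof of Proposition 2.2.* For the upper bound, sum the right-hand side of (5.8) over all bases and integrate over $\beta$.

For the lower bound, fix $B$ and consider the ellipsoid $(\beta-\beta_B)^TQ(\beta_B)(\beta-\beta_B)\le\eta^2$. By (5.7), the constant $\eta\in(0,1]$ can be chosen so that $\|\beta-\beta_B\|\le t_B/2$ on this set, and hence $t\ge t_B/2$. On it we also have $s_i(\beta)\le2s_i(\beta_B)$ for all $i$. Its volume is a constant times $[\det Q(\beta_B)]^{-1/2}$. By (5.1),
$$t_B^ME_B(\sigma)\lesssim\int_{\{\beta:\ t\ge t_B/2\}}t^M\prod_{i=1}^nf_\sigma(r_i(\beta))\,d\beta. \tag{5.10}$$
Summing over $B$ completes the proof. ∎

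*Proof of Proposition 2.1.* Apply Proposition 2.2 to the nonoutliers alone. For each basis, $t_B\asymp1+\sigma$, and (5.6) gives $E_B(\sigma)\lesssim\prod_{j\in K\setminus B}f_\sigma(r_j(\beta_B))$. This product has $k-p\ge1$ factors, and its residuals are nonzero by nondegeneracy.

Hence $E_B(\sigma)\lesssim h(1/\sigma)$ for $\sigma\le1$, and $E_B(\sigma)\lesssim\sigma^{p-k}$ for $\sigma\ge1$. With $\epsilon_0=1/2$, the unnormalised expectation in (T$_M$) is at most a constant times
$$H(1)+\int_1^\infty\sigma^{M+1/2-a+p-k}\,d\sigma<\infty.\qquad∎$$

### 5.3 Proof of Theorem 2.1

Let $\mu$ be the measure with density $\pi(\beta,\sigma)\prod_{j\in K}f_\sigma(r_j(\beta))$. Its total mass is $m(\mathbf y_k)\in(0,\infty)$. Put
$$G:=\prod_{i\in O}\frac{f_\sigma(r_i(\beta))}{f(y_i)},\qquad Z:=\int G\,d\mu=\frac{m(\mathbf y_n)}{\prod_{i\in O}f(y_i)}.$$
The full posterior is $G\,d\mu/Z$.

*Proof of Results (a) to (d).* Assume only (i) for now. Then $|y_i|\ge d\to\infty$ for $i\in O$, and $r_i(\beta)/y_i\to1$ uniformly on compact sets. By slow variation of $h$, we obtain $G\to1$ uniformly on compact sets.

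Suppose that the basis given by Lemma 5.3 at $(\beta,\sigma)$ is contained in $K$. Then $\beta_B$ is one of finitely many fixed vectors, so $|r_i(\beta_B)|\ge|y_i|/2$ for all $i\in O$ once $\omega$ is large. Hence $s_i(\beta)\gtrsim\sigma+|y_i|$. By (5.1) and (5.2),
$$f_\sigma(r_i(\beta))\lesssim f_\sigma(y_i)\le\frac{h(y_i/\sigma)}{|y_i|}\lesssim(1+\sigma)^{\epsilon_0/\ell}f(y_i).$$
Therefore $(\beta,\sigma)$ belongs to $D:=\{G\le C_1(1+\sigma)^{\epsilon_0}\}$, for a suitable constant $C_1\ge2$.

Outside $D$, inequality (5.8) must then hold with a basis that meets $O$. Using $\pi\le w$, summing over these bases and integrating, we get
$$U:=\int_{D^c}t^MG\,d\mu\lesssim\Lambda_M. \tag{5.11}$$
On the other hand, $G\mathbf 1_D\to1$ pointwise. By (T$_M$) and dominated convergence,
$$\int t^M|G\mathbf 1_D-1|\,d\mu\to0. \tag{5.12}$$

If (ii) also holds, these two relations give $\int t^M|G-1|\,d\mu\to0$. Since $t\ge1$, it follows that $Z\to m(\mathbf y_k)$, which proves propriety and Result (a). Dividing by $Z$ gives Results (d) and (c). Result (b) follows from the locally uniform convergence of $G$, because $\pi(\beta,\sigma\mid\mathbf y_k)$ is bounded on compact sets. ∎

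*Proof that* (i) *is necessary.* Suppose that $d$ stays bounded along a sequence $\omega\to\infty$, and let $R_i:=\|(x_i,y_i)\|$. Along a subsequence, $(x_i,y_i)/R_i$ converges to a unit vector $(\xi_i,\eta_i)$ for each $i\in O$, and at least one $\xi_i$ is nonzero. The polynomial $P(\beta):=\prod_{i\in O}(\eta_i-\xi_i^T\beta)$ is therefore not constant. By slow variation,
$$\tilde G:=\prod_{i\in O}\frac{f_\sigma(r_i(\beta))}{f(R_i)}\to\frac1{|P(\beta)|},$$
uniformly on compact subsets of the open set $\{P\ne0\}\times(0,\infty)$. This set has full $\mu$-measure.

Let $\tilde Z:=\int\tilde G\,d\mu$, and let $\psi$ be continuous with compact support in that set. Then
$$\int\psi\tilde G\,d\mu\to\int\frac\psi{|P|}\,d\mu\qquad\text{and}\qquad\frac1{\tilde Z}\int\psi\tilde G\,d\mu\to\frac1{m(\mathbf y_k)}\int\psi\,d\mu,$$
the second limit being the assumed convergence in distribution. One choice of $\psi\ge0$ with $\int\psi\,d\mu>0$ shows that $\tilde Z$ has a finite positive limit. Letting $\psi$ vary then shows that $|P|$ is constant $\mu$-almost everywhere. This is impossible, because $\mu$ has a density and the level sets of $|P|$ are Lebesgue null. ∎

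*Proof that* (ii) *is necessary.* We now know that (i) holds, so (5.11) and (5.12) are available, and $G\to1$ uniformly on compact sets. Testing the convergence in distribution against a compactly supported function gives $Z\to m(\mathbf y_k)$. The convergence of $\mathbb E[t^M\mid\mathbf y_n]$ then gives $\int t^MG\,d\mu\to\int t^M\,d\mu$. By (5.12), $U\to0$.

If a basis $B$ contains an outlier $i$, then $y_i=x_i^T\beta_B$, and so $t_B\ge\|\beta_B\|\ge d$. Multiply (5.10) by $w(\sigma)/\prod_{i\in O}f(y_i)$, integrate over $\sigma$, and use flatness. This gives
$$\Lambda_M\lesssim\int_{\{t\ge d/2\}}t^MG\,d\mu\le U+C_1\int_{\{t\ge d/2\}}t^M(1+\sigma)^{\epsilon_0}\,d\mu\to0.\qquad∎$$

We record a consequence of Results (a) and (d) for later use. Whole robustness of order $M$ implies that, for any sets $\Omega_\omega$,
$$\inf_{\Omega_\omega}t\to\infty\quad\Longrightarrow\quad\int_{\Omega_\omega}t^MG\,d\mu\to0. \tag{5.13}$$

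### 5.4 Proof of Theorem 2.2

The main work is to bound each term of $\Lambda_M$. For a basis $B$ that meets $O$, put
$$b:=\|\beta_B\|\ge d,\qquad F:=\{i\in O:|r_i(\beta_B)|\le|y_i|/2\}.$$
The set $F$ contains $B\cap O$, so it is not empty. It does not depend on $\sigma$.

**Lemma 5.4.** *Suppose that the nonoutliers are nondegenerate and that $d\to\infty$. Fix $\epsilon>0$. For large $\omega$, every basis $B$ meeting $O$, every $i^*\in F$ and every $\sigma>0$,*
$$\frac{E_B(\sigma)}{\prod_{i\in O}f(y_i)}\lesssim\frac{(1+\sigma)^\epsilon\,h(b/\sigma)^q}{(\sigma+b)^{q-1}(1+\sigma)^{k-p-q+1}}\prod_{i\in F\setminus\{i^*\}}\frac{|y_i|}{\sigma+\delta_i}\prod_{i\in F}\frac1{h(y_i)}.$$
*If $F=O$, the factor $(1+\sigma)^\epsilon$ can be omitted.*

*Proof.* Write $r_i$, $s_i$ and $Q$ for their values at $\beta_B$.

*Step 1: the nonoutliers.* By Lemma 5.1, the covariates of $T(\beta_B)$ lie in a subspace of dimension $p-1$ spanned by nonoutlying covariates. Let $K_0\supset T(\beta_B)$ be the set of all nonoutliers whose covariates lie in this subspace. Then $|K\setminus K_0|\ge q$, and $s_j\gtrsim\sigma+b$ on $K\setminus K_0$.

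By nondegeneracy, the response vector of a linearly dependent set of nonoutliers is at a positive distance from the column space of its design matrix. So there is a constant $c_1>0$, depending only on the nonoutliers, such that $T_0:=\{j\in K:|r_j|<c_1\}$ has linearly independent covariates. For large $\omega$, we have $T_0\subset T(\beta_B)\subset K_0$.

Extend $T_0$ to $p-1$ independent elements of $K_0$, and add one element of $K\setminus K_0$. This produces a basis $A\subset K$. All $k-p$ elements of $K\setminus A$ have $s_j\gtrsim1+\sigma$, and at least $q-1$ of them have $s_j\gtrsim\sigma+b$. Moreover, $h(r_j/\sigma)\lesssim h(b/\sigma)$ on $K\setminus K_0$ by (5.1). Since $h$ is bounded,
$$\prod_{j\in A}s_j\prod_{j\in K}f_\sigma(r_j)\lesssim\frac{h(b/\sigma)^q}{(\sigma+b)^{q-1}(1+\sigma)^{k-p-q+1}}. \tag{5.14}$$

*Step 2: the determinant.* Define new weights by $s_j':=s_j$ on $K$ and $s_i':=\max\{s_i,\delta_i/(p+2)\}$ on $O$. Let $B'$ be optimal for these weights among all bases.

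If $s_i'>s_i$, then (5.5) gives $|r_i(\beta_{B'})|\le(p+1)s_i'<\delta_i$. By the definition of $\delta_i$, this forces $i\in B'$. Thus $B'$ contains every index whose weight has changed, and (5.6) gives
$$(\det Q)^{1/2}\ge\frac{|\det X_{B'}|}{\prod_{i\in B'}s_i}=\frac{|\det X_{B'}|}{\prod_{i\in B'}s_i'}\prod_{i\in O}\frac{s_i'}{s_i}. \tag{5.15}$$

Write $x_{i^*}=\sum_{j\in A}c_{i^*j}x_j$. Since $A\subset K$ and $d\to\infty$, we have $|r_{i^*}(\beta_A)|\ge3|y_{i^*}|/4$ for large $\omega$, whereas $|r_{i^*}|\le|y_{i^*}|/2$. Identity (5.4), for the basis $A$ and the point $\beta_B$, shows that some $j\in A$ has
$$|c_{i^*j}|\,s_j\ge|y_{i^*}|/(4p).$$
Compare $B'$ with the basis obtained from $A$ by replacing this $j$ with $i^*$. By optimality,
$$\frac{|\det X_{B'}|}{\prod_{i\in B'}s_i'}\ge\frac{|c_{i^*j}|\,s_j\,|\det X_A|}{s_{i^*}'\prod_{j'\in A}s_{j'}}\gtrsim\frac{|y_{i^*}|}{s_{i^*}'\prod_{j'\in A}s_{j'}}. \tag{5.16}$$

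*Step 3: the outliers.* Combine (5.15) and (5.16) with $f(y_i)\asymp h(y_i)/|y_i|$ to get
$$\frac{E_B(\sigma)}{\prod_{i\in O}f(y_i)}\lesssim\prod_{j\in A}s_j\prod_{j\in K}f_\sigma(r_j)\prod_{i\in O\setminus\{i^*\}}\frac{|y_i|}{s_i'}\prod_{i\in O}\frac{h(r_i/\sigma)}{h(y_i)}.$$
For $i\in O\setminus F$, we have $s_i'\ge|y_i|/2$, and (5.1) and (5.2) give $h(r_i/\sigma)\lesssim(1+\sigma)^{\epsilon/\ell}h(y_i)$. For $i\in F$, we use $s_i'\gtrsim\sigma+\delta_i$ and the boundedness of $h$. Together with (5.14), this proves the lemma. ∎

**Lemma 5.5.** *Let $u,g\ge0$ be integers with $u+g+a\ge2$, and let $0<\epsilon<1/2$. For $b\ge1$, the integral*
$$I(u,g):=\int_0^\infty(\sigma+b)^{-u}(1+\sigma)^{\epsilon-g}\,h(b/\sigma)^q\,w_a(\sigma)\,d\sigma$$
*satisfies*
$$I(u,g)\lesssim b^{-u}h(b)^{q-1}[H(b)+h(b)]+\mathbf 1_{\{g+a\le1\}}\,b^{1+\epsilon-u-g-a}.$$

*Proof.* For $\sigma\le1$, we have $h(b/\sigma)\lesssim h(b)$. This range contributes at most a constant times $b^{-u}h(b)^{q-1}H(b)$.

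Now consider $\sigma\ge1$. If $g+a\ge2$, use $(\sigma+b)^{-u}\le b^{-u}$ and $h(b/\sigma)^q\lesssim\sigma^\epsilon h(b)^q$. Since $\sigma^{2\epsilon-2}$ is integrable on this range, the contribution is at most a constant times $b^{-u}h(b)^q$. If $g+a\le1$, bound $h$ by a constant and use
$$b^{-u}\int_1^b\sigma^{\epsilon-g-a}\,d\sigma+\int_b^\infty\sigma^{\epsilon-u-g-a}\,d\sigma\lesssim b^{1+\epsilon-u-g-a}.\qquad∎$$

*Proof of sufficiency.* Along an admissible path, $d\to\infty$. By Proposition 2.1 and Theorem 2.1, it remains to show that $\Lambda_M\to0$ when $w$ is a multiple of $w_a$.

Consider a basis meeting $O$. For $i\in F$, we have $|y_i|/2\le\|x_i\|\,b\lesssim|y_i|^{\alpha_i}b$. With (5.1) and (5.3), this gives
$$|y_i|\lesssim b^{\kappa_i},\qquad1/h(y_i)\lesssim1/h(b). \tag{5.17}$$
Choose $i^*\in F$ with the largest $\kappa_i$, and put $S_F:=\sum_{i\in F\setminus\{i^*\}}\kappa_i$. Adding an index to a nonempty set increases this quantity by at least 1. So $S_F\le S$, and $S_F\le S-1$ if $F\ne O$.

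Let $u:=q-1-M$ and $g:=|F|+k-p-q$. Then $S_F\le u$, $g\ge|F|-1$, and
$$u+g+a=|F|-1+k-p-M+a\ge2.$$
Since $t_B\asymp\sigma+b$ and $\sigma+\delta_i\gtrsim1+\sigma$, Lemma 5.4 bounds the corresponding term of $\Lambda_M$ by a constant times $b^{S_F}h(b)^{-|F|}I(u,g)$. By Lemma 5.5 and (5.2), this is at most a constant times
$$b^{S_F-u}h(b)^{q-1-|F|}[H(b)+h(b)]+\mathbf 1_{\{g+a\le1\}}\,b^{S_F+1-u-g-a+2\epsilon}.$$
The first summand tends to 0 as $b\to\infty$, because $S_F\le u$ and $|F|\le\ell\le q-1$. The second is present only if $|F|\le2$.

- If $|F|=1$, then $S_F=0$, and the exponent is at most $-1+2\epsilon<0$.
- If $|F|=2$, then $g=1$, $a=0$ and $q=k-p+1$, and the exponent is $S_F-u+2\epsilon$. Here $S_F<u$: for $\ell=2$ this is the strict form of (ii), and for $\ell\ge3$ it follows from $S_F\le S-1$. The exponent is thus negative for small $\epsilon$.

There are finitely many possibilities for $B$ and $F$, and $b\ge d\to\infty$. Hence $\Lambda_M\to0$. ∎

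*Proof of necessity.* Let $v$ attain the minimum defining $q$. Since $q<k$ and every $x_j$ has first coordinate 1, there is $j_0\ge2$ with $v_{j_0}\ne0$. For $i\in O$, set
$$x_i:=e_1+\frac{\omega^{\kappa_i-1}-v_1}{v_{j_0}}\,e_{j_0},\qquad y_i:=\omega^{\kappa_i}+\zeta_i,\qquad\zeta_i\in[0,1].$$
Then $r_i(\omega v)=\zeta_i$. Also $\|x_i\|\lesssim\omega^{\kappa_i-1}\le|y_i|^{\alpha_i}$, because $\kappa_i-1=\alpha_i\kappa_i$.

For a basis $B\not\ni i$, the residual $r_i(\beta_B)$ equals $\zeta_i$ plus a quantity that does not depend on $\zeta_i$. The set of $\zeta\in[0,1]^\ell$ for which $\min_i\delta_i<1/(4\ell N)$ therefore has measure at most $1/2$, where $N=\binom np$. For each $\omega$, choose $\zeta$ outside this set. The resulting path is admissible.

Let $\kappa^*:=\max_i\kappa_i$. For $\tau\ge1$, consider the box
$$\Gamma(\tau):=\{\omega v+\gamma:\ |\gamma_{j_0}|\le\tau\omega^{1-\kappa^*},\ \ |\gamma_j|\le\tau\text{ for }j\ne j_0\}.$$
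Its volume is $(2\tau)^p\omega^{1-\kappa^*}$, and all outlying residuals are $O(\tau)$ on it.

For a flat prior, choose a compact interval $\Sigma\subset(0,\infty)$ with $\int_\Sigma w>0$. On $\Gamma(1)\times\Sigma$, we have $t\asymp\omega$. There, $q$ nonoutlying residuals are $O(\omega)$, and all other residuals are $O(1)$. By (5.1) and (5.3),
$$\int_{\Gamma(1)\times\Sigma}t^MG\,d\mu\gtrsim\frac{\omega^{M+1-\kappa^*}f(\omega)^q}{\prod_{i\in O}f(\omega^{\kappa_i})}\asymp\omega^{S+M-(q-1)}\,h(\omega)^{q-\ell}.$$
If $S+M>q-1$, this tends to infinity by (5.2). If $\ell\ge q$, then $S\ge\ell-1\ge q-1$, and it is bounded away from 0. In both cases (5.13) fails.

It remains to treat $\pi\propto1$ with $\ell=2$, $q=k-p+1$ and $S+M=q-1$. On $\Gamma(\omega)\times[\omega,2\omega]$, we have $t\asymp\omega$ and $f_\sigma(r_i(\beta))\gtrsim1/\omega$ for all $n=k+2$ observations. The integral of $t^MG$ with respect to $\mu$ over this set is at least a constant times
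$$\omega^{p+2-\kappa^*}\,\omega^{M-k-2}\,\omega^{S+\kappa^*}h(\omega)^{-2}=h(\omega)^{-2}\to\infty.$$
So (5.13) fails again. ∎

### 5.5 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Here $q=k-p+1$ and $u:=k-p-M\ge1$, so (T$_M$) holds by Proposition 2.1.

Suppose that $d^u|y|f(y)\to\infty$. Then $d\to\infty$, since $|y|f(y)$ is bounded. Every basis containing the outlier has $F=O$. By Lemma 5.4, its term in $\Lambda_M$ is at most a constant times
$$\frac1{h(y)}\int_0^\infty\frac{h(b/\sigma)}{(\sigma+b)^u}\frac{d\sigma}\sigma=\frac{b^{-u}}{h(y)}\int_0^\infty\Big(\frac z{1+z}\Big)^uh(z)\frac{dz}z\lesssim\frac1{d^u|y|f(y)}\to0.$$
Theorem 2.1 gives whole robustness of order $M$.

Conversely, assume whole robustness of order $M$. Then $d\to\infty$ by Theorem 2.1. The vector $\beta^*:=yx/\|x\|^2$ has norm $d$ and fits the outlier exactly. Consider
$$\Omega_\omega:=\{(\beta,\sigma):\ \|\beta-\beta^*\|\le d,\ \ |x^T(\beta-\beta^*)|\le d,\ \ d\le\sigma\le2d\}.$$
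Since $\|x\|\ge1$, its prior mass is at least a constant times $d^p/\|x\|$. On it, $t\asymp d$, and each of the $k+1$ likelihood factors is at least a constant times $1/d$. Hence
$$\int_{\Omega_\omega}t^MG\,d\mu\gtrsim\frac{d^{M+p-k-1}}{\|x\|f(y)}=\frac1{d^u|y|f(y)}.$$
By (5.13), the right-hand side tends to 0. ∎

*Proof of Proposition 3.2.* In Lemma 5.4, the factors $|y_i|/(\sigma+\delta_i)$ are now bounded. By (5.17) and (5.2), $\prod_{i\in F}1/h(y_i)\lesssim b^\epsilon$.

Take $u:=q-1-M\ge1$ and $g:=k-p-q+1$, so that $u+g+a=k-p-M+a\ge2$. By Lemma 5.5, each term of $\Lambda_M$ is at most a constant times $b^\epsilon I(u,g)\lesssim b^{2\epsilon-1}$. This tends to 0 for $\epsilon<1/2$, and Theorem 2.1 applies. ∎
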